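# Predicting ADMM and Its Continuous Limit on the Lasso Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential inclusions have become a common way to describe the alternating direction method of multipliers (ADMM) on nonsmooth problems. The existing theory bounds the objective value along the limiting trajectory, but it does not say where the trajectory goes or which minimizer it selects. We show that, unless P = PSPACE, neither question has an efficiently computable answer, even for the Lasso. Consider the first-order inclusions that model linearized, gradient-based and generalized ADMM under the usual Lasso splitting $x=z$, started at zero. Deciding which of two coefficients is larger, at time one or in the limit, is PSPACE-complete when the two are promised to differ by at least $1/2$. The same holds for the limits of the three discrete algorithms, for every fixed penalty and relaxation parameter and under the standard conditions on the proximal weight. The trajectory can also change its sign pattern exponentially often. These are worst-case results on badly scaled data. In the other direction, the continuous trajectory can be computed to relative accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

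## 1 Introduction

Since the work of Su et al. (2016), many optimization algorithms have been studied through their continuous limits. França et al. (2018) derived such a limit for ADMM with smooth objectives. Yuan et al. (2019) and França et al. (2019) treated nonsmooth objectives $F(x)=f(x)+g(Ax)$. In the formulation of Yuan et al., the limit is

$$0\in H\dot X(t)+\partial F(X(t)). \tag{1.1}$$

Here $H=cI+\frac{1-\alpha}{\alpha}A^\top A$ for linearized and gradient-based ADMM, and $H=\frac1\alpha A^\top A$ for generalized ADMM (G-ADMM). The number $\alpha\in(0,2)$ is the relaxation parameter, and $c$ is the ratio of the proximal weight to the penalty. One of their main examples is the Lasso,

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\tfrac12\|Mx-b\|^2+\lambda\|x\|_1. \tag{1.2}$$

Theorems 3 and 5 of Yuan et al. give an $\mathcal O(1/t)$ objective gap and a ball that contains the trajectory. It is natural to ask for the location of the trajectory as well. For least squares this is easy: $X(t)$ is given by a matrix exponential, and its limit is the minimizer nearest to $X(0)$ in the metric $H$. The Lasso looks only slightly harder. It can be minimized in polynomial time, its flow solves a linear equation between sign changes, and two trajectories never move apart in the metric $H$.

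We prove that this flow can nevertheless carry out any polynomial-space computation and record the answer in the minimizer that it selects.

### 1.1 Our Contributions

All results concern rational data and initialization at zero.

- For metrics $H=c_0I+c_1M^\top M\succ0$ with fixed $c_0>0$ and $c_1$, comparing two well-separated coordinates of $X(T)$ or of $X(\infty)$ is PSPACE-complete (Theorem 1). The number of sign changes can be exponential in $d$ (Theorem 2).
- Relative accuracy $\varepsilon$ is achievable in time polynomial in the input size and $1/\varepsilon$ (Theorem 3). By Theorem 1, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = PSPACE.
- With the splitting $x=z$ and standard parameter conditions, the comparison is PSPACE-complete for the limits of the three ADMM iterations themselves (Theorem 4).

Recent sharp results for ADMM and Douglas–Rachford splitting, such as Chen et al. (2026) and Liu & Hu (2026), concern residuals and objective values. The closest precedents for our results concern other algorithms. Predicting the simplex method is PSPACE-complete for certain pivot rules (Adler et al., 2014; Fearnley & Savani, 2015). Online gradient descent, whose loss changes from step to step, can encode polynomial-space computations (Chatziafratis et al., 2019), as can general Lipschitz differential equations (Kawamura, 2010). Mairal & Yu (2012) showed that the Lasso *regularization path* can have exponentially many pieces. That path is a different curve, and each of its points is computable in polynomial time. We know of no earlier PSPACE-hardness result for the subgradient flow of a single convex function or for the limit of ADMM.

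Our construction borrows several ideas. The encoding of computation by permutations is due to Barrington (1989) and Cai & Furst (1991). The approximation of a square by repeated folding follows Ben-Tal & Nemirovski (2001) and Yarotsky (2017). Geometric weights are a familiar way to make an optimization problem evaluate a circuit; see Fearnley et al. (2024). Moving a point by a moving constraint is the sweeping process of Moreau (1977). The new step is to combine these inside one autonomous convex flow, so that a signal survives exponentially many operations.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H^2=x^\top Hx$. Coordinates of $x\in\mathbb R^d$ are $x^{(i)}$, and $e_i$ is a standard basis vector. Positive and negative parts are $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. An *instance* is a rational triple $(M,b,\lambda)$ with $\lambda>0$, written in binary. Its optimal value is $F^*$. The symbol $2^{\mathrm{poly}}$ denotes $2^{p(n)}$, where $n$ is the input size and $p$ is a fixed polynomial that may change from line to line.

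## 2 Hardness of the Continuous Limit

The Lasso is commonly split in two ways, and both appear in Yuan et al. (2019).

Case (i): $f=\lambda\|\cdot\|_1$, $g=\frac12\|\cdot-b\|^2$ and $A=M$. The metric of linearized ADMM is then $cI+\frac{1-\alpha}{\alpha}M^\top M$.

Case (ii): $f=\frac12\|M\cdot-b\|^2$, $g=\lambda\|\cdot\|_1$ and $A=I$, as in Boyd et al. (2011). The metrics of all three variants are then multiples of the identity.

### 2.1 Main Results

The following assumption covers both cases.

**Assumption 1.** *Rational numbers $c_0>0$ and $c_1$ are fixed. We consider instances for which $H=c_0I+c_1M^\top M$ is positive definite, and $X$ solves (1.1) for the objective (1.2) with $X(0)=0$.*

The solution is unique and converges to a minimizer $X(\infty)$.

**Definition 1.** *Suppose each input determines a point $\bar x$. The comparison problem for $\bar x$ is to decide whether $\bar x^{(2)}>\bar x^{(1)}$, given the promise $|\bar x^{(2)}-\bar x^{(1)}|\ge\frac12$. We call it PSPACE-complete if it is solvable in polynomial space on inputs satisfying the promise, and every PSPACE language reduces to such inputs in polynomial time.*

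**Theorem 1 (Prediction).** *Let Assumption 1 hold.*

*(a) The comparison problem for $X(\infty)$ is PSPACE-complete.*

*(b) The comparison problem for $X(T)$, with rational $T$ part of the input, is PSPACE-complete even when $M$ has full column rank. If $c_1=0$, this remains true with $T=1$.*

Part (a) necessarily uses instances with several minimizers, unless P = PSPACE. Under the same proviso, no auxiliary problem solvable in polynomial time, such as a nearest-point problem, characterizes the selected minimizer. Part (b) shows that a unique minimizer does not make the trajectory predictable.

The *number of pieces* of $X$ is the least number of intervals in a partition of $[0,\infty)$ such that the sign vector of $X$ is constant on the interior of each. It is infinite if there is no such finite partition.

**Theorem 2 (Number of Pieces).** *Let Assumption 1 hold. There is an absolute constant $C$ such that, for each $n\ge1$, some instance of size polynomial in $n$ has a trajectory with at least $2^n/(Cn)$ pieces. Its matrix $M$ has full column rank and at most $Cn$ rows and columns.*

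The next theorem shows what can be computed. Let $R$ be the least $H$-norm of a minimizer.

**Theorem 3 (Approximation).** *Let Assumption 1 hold, let $T\ge0$ be rational or infinite, and let $\varepsilon\in(0,1)$. In the $H$-norm, $X(T)$ can be computed*

*(a) to error $\varepsilon$, in space polynomial in the input size and $\log(1/\varepsilon)$;*

*(b) to error $\varepsilon R$, in time polynomial in the input size and $1/\varepsilon$.*

In our hard instances $R$ is exponentially large, so the gap $1/2$ is small in relative terms. Theorem 3(b) shows that hardness with polynomially bounded $R$ and $\|H^{-1}\|$ would imply P = PSPACE.

**Remark 1.** *The condition $c_0>0$ cannot be dropped. If $H=\frac1\alpha M^\top M\succ0$ and $x^*$ is the minimizer, substitution in (1.1) shows that $X(t)=(1-e^{-\alpha t})x^*$.*

The obstacle to a reduction is that the flow cannot amplify a weakened signal. We therefore store only the position of a unit token among five coordinates, with a sixth as spare. Rotating a hyperplane moves the token without loss. A seventh coordinate acts as a clock, and the remaining coordinates compute from it which rotation comes next. They are scaled to be so small that their motion hardly affects the token.

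## 3 Hardness of the ADMM Iterations

We now fix the penalty $\rho$ and use the splitting of Case (ii). Starting from $x_0=z_0=u_0=0$, G-ADMM, linearized ADMM and gradient-based ADMM update $x$, respectively, by

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f(x)+\tfrac\rho2\|x-z_k+u_k\|^2\Big\}, \tag{3.1a}$$

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f(x)+\tfrac{\tau_L}2\big\|x-x_k+\tfrac{\rho}{\tau_L}(x_k-z_k+u_k)\big\|^2\Big\}, \tag{3.1b}$$

$$x_{k+1}=x_k-\tfrac1{\tau_G}\big(\nabla f(x_k)+\rho(x_k-z_k+u_k)\big). \tag{3.1c}$$

All three then set

$$w_{k+1}=\alpha x_{k+1}+(1-\alpha)z_k+u_k,\qquad z_{k+1}=\operatorname{prox}_{g/\rho}(w_{k+1}),\qquad u_{k+1}=w_{k+1}-z_{k+1}. \tag{3.2}$$

**Theorem 4.** *Fix rational parameters $\alpha\in(0,2)$, $\rho>0$, $\tau_L\ge\rho$ and $\tau_G\ge\rho+1$. On instances with $\frac12\le\|M\|\le1$, the sequence $z_k$ of each of the three methods converges to a minimizer of (1.2). The comparison problem for this limit is PSPACE-complete.*

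**Remark 2.** *Hardness on these instances also holds for the limit of the proximal gradient method (ISTA), started at zero with any fixed rational step in $(0,1]$. See §C.3.*

## 4 Conclusions

The continuous limit of nonsmooth ADMM has simple convergence rates. Unless P = PSPACE, those rates cannot be supplemented by an efficient high-precision description of the trajectory or of the selected Lasso solution. The same obstruction applies to the solution selected by ADMM itself under the splitting $x=z$. Our instances have entries of exponentially different magnitudes. We leave open the cases of well-conditioned designs, total variation on graphs, and the accelerated inclusion.

## A Preliminaries

**Subgradient flows** (Brézis, 1973, Chapter III; Ambrosio et al., 2008, Chapter 4). Let $F$ be finite and convex with a minimizer $x^*$, and let $H\succ0$. Put $|\partial F|(x)=\min\{\|p\|_{H^{-1}}:p\in\partial F(x)\}$. The inclusion (1.1) has a unique Lipschitz solution $S_tx$ from each $x$. The map $S_t$ and the implicit Euler map

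$$J_\tau x=\operatorname*{argmin}_y\Big\{F(y)+\tfrac1{2\tau}\|y-x\|_H^2\Big\}$$

are nonexpansive in the $H$-norm and fix all minimizers. Moreover,

$$F(S_tx)-F^*\le\frac{\|x-x^*\|_H^2}{2t},\qquad|\partial F|(S_tx)\le\frac{\|x-x^*\|_H}{t}, \tag{A.1}$$

$$\|S_tx-x\|_H\le t\,|\partial F|(x),\qquad\|J_{t/n}^nx-S_tx\|_H\le\frac tn\,|\partial F|(x). \tag{A.2}$$

**Hoffman's bound** (Hoffman, 1952; Schrijver, 1986, Theorem 10.5). Let $E$ be a rational matrix. If $\{y:Ey\le q\}$ is nonempty, every $x$ lies within $2^{\mathrm{poly}}\|(Ex-q)_+\|_\infty$ of it. The factor depends only on the size of $E$.

**Lemma 1.** *For the Lasso, every $x$ lies within $2^{\mathrm{poly}}(\Delta+\sqrt\Delta)$ of a minimizer, where $\Delta=F(x)-F^*$. All minimizers have norm at most $2^{\mathrm{poly}}$.*

*Proof.* Let $x^*$ be a minimizer. From $F(x^*)\le F(0)$ we get $\lambda\|x^*\|_1\le\frac12\|b\|^2$ and $\|Mx^*-b\|\le\|b\|$. Optimality of $x^*$ gives $\frac12\|M(x-x^*)\|^2\le\Delta$. Convexity of the quadratic term then gives

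$$\lambda(\|x\|_1-\|x^*\|_1)\le\Delta+\|b\|\sqrt{2\Delta}.$$

Apply Hoffman's bound at $(x,|x|)$ to the system $My=Mx^*$, $-y'\le y\le y'$, $\mathbf 1^\top y'\le\|x^*\|_1$. In every solution of this system, $y$ is a minimizer. □

Deciding the truth of a quantified Boolean formula is PSPACE-complete (Stockmeyer & Meyer, 1973). We use the following form of the Barrington–Cai–Furst construction and recall its proof.

**Lemma 2.** *To each quantified Boolean formula one can associate a sequence $\pi_1,\dots,\pi_\ell$ of transpositions or identities on $\{1,\dots,5\}$. Applied in order, they send $1$ to $2$ if the formula is true, and fix $1$ otherwise. The binary number $\ell$ and the map $j\mapsto\pi_j$ are computable in polynomial time.*

*Proof.* Add dummy variables so that the prefix is $\exists\forall\cdots\exists\forall$. The formula is then the value of a complete binary NAND tree whose leaves can be evaluated in polynomial time. Read products of permutations from left to right. For each 5-cycle $\sigma$, fix 5-cycles $\sigma',\sigma''$ with $\sigma'\sigma''\sigma'^{-1}\sigma''^{-1}=\sigma^{-1}$ (Barrington, 1989).

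We define a word $W(v,\sigma)$ whose product is $\sigma$ if node $v$ is true and the identity otherwise. For a leaf it is that single letter. For a node with children $v_0,v_1$ it is

$$W(v_0,\sigma')\,W(v_1,\sigma'')\,W(v_0,\sigma'^{-1})\,W(v_1,\sigma''^{-1})\,\sigma .$$

The length depends only on the height, so any specified letter is found by descending the tree once. Take the word of the root with $\sigma=(1\,2\,3\,4\,5)$, and write each letter as four transpositions or identities. □

## B Proofs of the Theorems on the Continuous Limit

Sections B.1–B.3 construct the instances. Sections B.4–B.6 prove Theorems 1–3.

### B.1 Moving a Token

**Definition 2.** *A program consists of an integer $N\ge1$ and a Boolean circuit mapping each $j\in\{0,\dots,N\}$, in binary, to vectors $a^+(j),a^-(j)\in\{-3,\dots,3\}^6$. Interpolate linearly between integers, and put*

$$\Psi(t,v)=\max\{\langle a^+(t),v\rangle,\langle a^-(t),v\rangle\}.$$

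*The program is admissible if $a^\pm(N)=0$ and some Lipschitz curve $V:[0,N]\to[0,1]^6$ satisfies*

$$V(0)=0,\qquad\|V(N)\|_1=1,\qquad-\dot V(t)\in\partial_v\Psi(t,V(t))\quad\text{a.e.}$$

Such a curve has $\|\dot V\|\le3\sqrt6<8$. The *size* of a program is its number of gates and input bits.

**Lemma 3.** *Let $\pi_1,\dots,\pi_\ell$ be transpositions or identities on $\{1,\dots,5\}$. Put $i_0=1$ and $i_j=\pi_j(i_{j-1})$. There is an admissible program with $N=16\ell+15$ and $V=e_{i_j}$ on $[16j+9,16j+15]$ for $0\le j\le\ell$. For $0\le i<16$, the vectors $a^\pm(16j+i)$ depend only on $i$ and $\pi_j$, or only on $i$ if $j=0$.*

*Proof.* To load the token, let $a^+=a^-$ take the values $0,-e_1,0$ at times $0,1,2$. Then $\dot V=-a^+$, so $V(2)=e_1$.

Next suppose $V_i=\mu\in[0,1]$ and $V_j=0$, where $i\ne j$. To move the content of $i$ to $j$, let $a=a^+=-a^-$ take the values $0,3e_j,-3e_i,0$ at four consecutive integers. Keep $V$ constant on the first and third unit intervals. On the second, with local time $\theta\in[0,1]$, change only

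$$(V_i,V_j)=\frac{\mu\,(1-\theta,\theta)}{\varrho},\qquad\varrho=\sqrt{\theta^2+(1-\theta)^2}.$$

On all three intervals $\langle a,V\rangle=0$, so $\partial_v\Psi=[-1,1]\,a$. On the second, $\dot V=\frac{\mu}{3\varrho^3}a$ and $\varrho^{-3}\le2\sqrt2<3$. Thus the inclusion holds.

The moves $i\to6$, $j\to i$, $6\to j$ perform the transposition $(i\,j)$ in nine time units. Give sixteen units to the loading and to each $\pi_j$, with $a^\pm=0$ at all unused times. □

### B.2 Describing a Program by Linear Inequalities

The function $\Psi$ need not be jointly convex. The next lemma shows that, after adding a function of time alone, it is close to the value of a small linear program. Fix a program of size $n$ and a power of two $\delta\le\frac14$. In §§B.2–B.3, *computable* means computable in time polynomial in $n+\log(1/\delta)$.

**Lemma 4.** *There are a computable system of $\mathcal O(n+\log(1/\delta))$ linear inequalities in $\mathcal O(n+\log(1/\delta))$ variables $(s,v,\xi)$, a computable maximum $\phi$ of two affine functions, and a function $\chi$ with $\chi(N)=0$, such that:*

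*(a) Every solution is nonnegative, has $(s,v)\in[0,N]\times[0,1]^6$, and satisfies $\phi\ge\chi(s)+\Psi(s,v)-\delta$.*

*(b) Each $(s,v)$ in this box has a canonical solution $\xi(s,v)$ with $\phi\le\chi(s)+\Psi(s,v)+\delta$.*

*The values and Lipschitz constants of $\chi$ and $\xi(\cdot,\cdot)$ have computable bounds.*

*Proof.* A *ReLU circuit* with input $s$ has gates $y_i(s)=\ell_i(s,y_1(s),\dots,y_{i-1}(s))_+$, where each $\ell_i$ is rational and affine. Its outputs are affine in $s$ and the gates. Absolute values and $\operatorname{clip}(r)=r_+-(r-1)_+$ each cost at most two gates.

(i) *Computing $a^\pm(s)$.* Let the Boolean circuit have $n_0\ge2$ input bits, and encode each entry of $a^\pm+3$ in binary. It suffices to compute the linear interpolation of each output bit.

Fix $e\in\{0,1,2,3\}$. Start from $r=|s-e|$ and apply $r\leftarrow2^l-|r-2^l|$ for $l=n_0-1,\dots,1$. Each fold preserves the distance to $4\mathbb Z$, and the result lies in $[0,2]$. We can therefore compute

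$$h_e(s)=\big(1-\operatorname{dist}(s-e,4\mathbb Z)\big)_+.$$

If $h_e(s)>0$, then $|s-j|<1$ for a unique $j\equiv e\pmod4$ in $\{0,\dots,N\}$. The last two bits of $j$ are those of $e$. To find the others, start from $r=s-e$ and, for $l=n_0-1,\dots,2$, set

$$j_l=\operatorname{clip}(r-2^l+2),\qquad r\leftarrow r-2^lj_l.$$

The argument of clip is at least $1$ when bit $l$ of $j$ is one, and at most $-1$ otherwise.

Evaluate the Boolean circuit on these bits, using $1-p$ for NOT and $(p+p'-1)_+$ for AND. Each output $o_e(s)$ lies in $[0,1]$ for all $s$, and is the correct bit when $h_e(s)>0$. Hence $\sum_e(h_e+o_e-1)_+$ is exactly the required interpolation. This uses $\mathcal O(n)$ gates.

(ii) *Squares.* Put $\eta=\delta/8$ and $R_l=2^{2-l}$, and define $J$ by $R_J=\eta$. A *certificate* for a number $t_0$ is a vector $\beta\in\mathbb R^J$ satisfying

$$|t_l|\le\beta_l\le R_l\quad(0\le l<J),\qquad\text{where }t_{l+1}=\beta_l-R_l/2.$$

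Its value is $Q(\beta)=\sum_l(R_l\beta_l-R_l^2/4)$. We have $|t_J|\le\eta$ and

$$t_l^2\le\beta_l^2=t_{l+1}^2+R_l\beta_l-R_l^2/4.$$

Summing gives $Q(\beta)\ge t_0^2-\eta^2$. For $|t_0|\le4$, the canonical choice $\beta_l=|t_l|$ is a certificate, and its value $\operatorname{sq}(t_0)$ lies in $[t_0^2-\eta^2,t_0^2]$. Extend the ReLU circuit by $\mathcal O(J)$ gates so that it also outputs the twelve numbers $\operatorname{sq}(a_i^\pm(s))$.

(iii) *Relaxing the gates.* Let the circuit have $m$ gates, and let $C\ge1$ bound the absolute values of all its coefficients. Impose $y_i\ge0$ and $y_i\ge\ell_i(s,y_1,\dots,y_{i-1})$. The deviations $\Delta_i=y_i-y_i(s)$ then satisfy $\Delta_i\ge-C\sum_{j<i}|\Delta_j|$. Consequently,

$$\Delta_i\ge|\Delta_i|-2C\sum_{j<i}|\Delta_j|.$$

The weights $\gamma_i=(1+2C)^{m-i}$ satisfy $\gamma_j-2C\sum_{i>j}\gamma_i=1$. Therefore

$$\langle\gamma,y-y(s)\rangle\ge\|\Delta\|_1. \tag{B.1}$$

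(iv) *Products.* Let $\hat a_i^\pm$ and $\hat q_i^\pm$ be the affine output expressions for $a_i^\pm$ and $\operatorname{sq}(a_i^\pm)$, evaluated at $(s,y)$. Each differs from its true value by at most $C\|\Delta\|_1$.

Our system consists of the box constraints on $(s,v)$, the relaxed gates, and certificates $\beta_i^\pm$ for $\hat a_i^\pm+\eta v_i$. Put $\xi=(y,\beta)$ and

$$\psi^\pm=\frac1{2\eta}\sum_{i=1}^6\big(Q(\beta_i^\pm)-\hat q_i^\pm\big).$$

Squaring is $8$-Lipschitz on $[-4,4]$, so each summand is at least $2\eta a_i^\pm(s)v_i-\eta^2-9C\|\Delta\|_1$. Thus

$$\psi^\pm\ge\langle a^\pm(s),v\rangle-3\eta-\frac{27C}{\eta}\|\Delta\|_1.$$

With $y=y(s)$ and canonical certificates, each summand is at most $2\eta a_i^\pm(s)v_i+2\eta^2$. In that case $\psi^\pm\le\langle a^\pm(s),v\rangle+6\eta$. By (B.1), assertions (a) and (b) hold for

$$\phi=\frac{27C}\eta\langle\gamma,y-y(N)\rangle+\max(\psi^+,\psi^-),\qquad\chi(s)=\frac{27C}\eta\langle\gamma,y(s)-y(N)\rangle.$$

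Bounds on values and Lipschitz constants are obtained gate by gate and have polynomial bit length. □

### B.3 The Lasso Instance

**Proposition 1.** *Let the program be admissible. There are computable numbers $d$, $\lambda$, $K_0$ and $L\ge\max(1,\lambda\sqrt d)$, and a curve $Y:[0,N]\to\mathbb R^d$, with the following property. Given any integer $K\ge K_0$, one can construct in polynomial time an instance $(M,b,\lambda)$ with $\mathcal O(n+\log(1/\delta))$ rows and columns and $\|M\|\ge K$, such that:*

*(a) The first six coordinates of $Y$ are $V$, and $\|Y(0)\|\le\delta$. Both $Y$ and $F\circ Y$ are $L$-Lipschitz.*

*(b) For almost every $t$ and all $x\in\mathbb R^d$,*

$$F(x)-F(Y(t))+\langle\dot Y(t),x-Y(t)\rangle\ge-4\delta\big(1+\|x-Y(t)\|\big). \tag{B.2}$$

*(c) The point $Y(N)$ minimizes $F$.*

*There is also a version with $M$ of full column rank that satisfies (a) and (b).*

*Proof.* (i) *The clock.* Let $\Lambda\ge1$ be a computable bound on the Lipschitz constant of $s\mapsto\chi(s)+\Psi(s,v)$, uniform in $v\in[0,1]^6$. Put $B=\Lambda/\delta$ and

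$$G(s,v)=\chi(s)+\Psi(s,v)+B^2(N-s).$$

Since $G(N,v)=0$ and $B^2\ge\Lambda$, we have $G\ge0$ on the box.

Add to the system of Lemma 4 a variable $\zeta\ge\big(\phi+B^2(N-s)-\delta\big)_+$. This takes three linear inequalities, and the canonical value of $\zeta$ is defined by equality. Then

$$\zeta\ge G-2\delta\ \text{ for all solutions},\qquad\zeta\le G\ \text{ for canonical solutions}. \tag{B.3}$$

Turn all inequalities into equations by adding nonnegative slack variables. Let $\bar\xi$ collect $\xi$, $\zeta$ and the slacks, and let $\Xi(t)$ be its canonical value at $(t,V(t))$. Since $\|\dot V\|<8$, a bound $\Gamma\ge1$ on $\|\Xi\|_1$ and $\|\dot\Xi\|_1$ is computable without knowing $V$.

(ii) *Scaling.* Put $\omega=\delta/\Gamma$, append one more coordinate, and write

$$x=(v,\ Bs,\ \omega\bar\xi,\ x^{(d)}),\qquad Y(t)=\big(V(t),\ Bt,\ \omega\Xi(t),\ \delta-\omega\|\Xi(t)\|_1\big).$$

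The system becomes $\mathcal Q=\{x\ge0:Ex=q\}$, where the last column of $E$ is zero. The equation coming from $v_1\le1$ gives $\|E\|\ge1$. We have $\zeta=\langle p,x\rangle$, where $p$ is $\omega^{-1}$ times a basis vector. The curve $Y$ lies in $\mathcal Q$, and

$$\|Y(0)\|_1=\delta,\qquad\|Y(N)\|_1=S:=1+BN+\delta,\qquad\|Y(t)\|_1\le S+5,\qquad\langle p,Y(N)\rangle=0.$$

For $x\in\mathcal Q$, (B.3) and the inclusion for $V$ give

$$\begin{aligned}\langle p,x-Y\rangle&\ge G(s,v)-G(t,V)-2\delta\\&\ge-B^2(s-t)-\Lambda|s-t|-\langle\dot V,v-V\rangle-2\delta.\end{aligned}$$

Here $\Lambda|s-t|=\delta|Bs-Bt|\le\delta\|x-Y\|$. The last two blocks of $\dot Y$ together have norm at most $2\delta$. Hence

$$\langle p+\dot Y,x-Y\rangle+3\delta\|x-Y\|\ge-2\delta\qquad(x\in\mathcal Q).$$

The left side is Lipschitz in $x$ with constant $\omega^{-1}+B+13$. Hoffman's bound supplies a computable $\mathcal H\ge1$ with $\operatorname{dist}(x,\mathcal Q)\le\mathcal H(\|Ex-q\|+\|x_-\|_1)$. Set $\lambda=(\omega^{-1}+B+13)\mathcal H$. Then, for every $x\in\mathbb R^d$,

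$$\langle p+\dot Y,x-Y\rangle+3\delta\|x-Y\|+\lambda\|Ex-q\|+\lambda\|x_-\|_1\ge-2\delta. \tag{B.4}$$

(iii) *The objective.* Put $K_0=\lambda/\delta$ and $\sigma=\delta/(5\lambda S)$, and define

$$M=\begin{pmatrix}KE\\ \sigma(\lambda\mathbf 1-p)^\top\end{pmatrix},\qquad b=\begin{pmatrix}Kq\\ \sigma\lambda S+1/\sigma\end{pmatrix}.$$

Write $\Sigma(x)=\langle\lambda\mathbf 1-p,x\rangle-\lambda S$. Expanding the last square and using $\|x\|_1=\mathbf 1^\top x+2\|x_-\|_1$ gives

$$F(x)-\lambda S-\frac1{2\sigma^2}=\frac{K^2}2\|Ex-q\|^2+\frac{\sigma^2}2\Sigma(x)^2+\langle p,x\rangle+2\lambda\|x_-\|_1. \tag{B.5}$$

Because $0\le p\le\lambda\mathbf 1$, the right side is nonnegative. It vanishes at $Y(N)$, which proves (c).

Along $Y$, the first and last terms of (B.5) vanish. So $F\circ Y$ has a computable Lipschitz bound independent of $K$, which gives (a).

Also $|\Sigma(Y)|\le5\lambda S$, so the second term is at most $\delta/2$ along $Y$. Finally, $K\ge\lambda/\delta$ implies

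$$\tfrac{K^2}2\|Ex-q\|^2\ge\lambda\|Ex-q\|-\delta/2.$$

Combining these two estimates with (B.4) and (B.5) proves (B.2) with $3\delta$ in place of $4\delta$.

For the full-rank version, append the rows $\frac{\delta}{S+5}I$ to $M$ and zeros to $b$. This adds a nonnegative function that is at most $\delta$ along $Y$. Thus (b) still holds, and so does (a) after enlarging $L$. □

### B.4 Proof of Theorem 1

Membership in PSPACE follows from Theorem 3(a), proved in §B.6, because $\|H^{-1}\|\le2^{\mathrm{poly}}$. We first show that the flow follows $Y$.

Take an admissible program, and let $\delta$ be the largest power of two with $N\delta\le10^{-6}$. Apply Proposition 1 with $K=\lceil K_0\rceil$. For rational $\vartheta>0$, the instance $(\vartheta M,\vartheta b,\vartheta^2\lambda)$ has objective $\vartheta^2F$. After multiplying time by $\vartheta^2/c_0$, its inclusion becomes

$$0\in\tilde H\dot X+\partial F(X),\qquad\tilde H=I+\frac{c_1\vartheta^2}{c_0}M^\top M.$$

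Choose $\vartheta$ of polynomial bit length with $\|\tilde H-I\|\le\delta/L$. By convexity and (B.2), almost everywhere on $[0,N]$,

$$\begin{aligned}\frac12\frac d{dt}\|X-Y\|_{\tilde H}^2&\le F(Y)-F(X)-\langle\dot Y,X-Y\rangle+\delta\|X-Y\|\\&\le5\delta(1+\|X-Y\|).\end{aligned}$$

Let $D=\max_{[0,N]}\|X-Y\|$. Since $\frac12I\preceq\tilde H\preceq\frac32I$, integration gives $D^2\le3\delta^2+20N\delta(1+D)$. Therefore

$$\max_{0\le t\le N}\|X(t)-Y(t)\|\le\frac1{100}. \tag{B.6}$$

Given a quantified Boolean formula, Lemmas 2 and 3 produce an admissible program in polynomial time. On $[N-1,N]$ its curve equals $e_2$ if the formula is true and $e_1$ otherwise.

For part (a), $Y(N)$ is a minimizer, so $\|X(t)-Y(N)\|_{\tilde H}$ is nonincreasing. Thus $\|X(\infty)-Y(N)\|\le\sqrt3/100$. The promise holds, and the comparison decides the formula.

For part (b), use the full-rank version and $T=c_0N/\vartheta^2$, and apply (B.6). If $c_1=0$, every $\vartheta>0$ is allowed. Choosing a rational $\vartheta$ with $N-1\le\vartheta^2/c_0\le N$ then permits $T=1$. □

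### B.5 Proof of Theorem 2

Apply Lemma 3 to $2^n$ copies of the transposition $(1\,2)$. The circuit only needs to read the last four input bits and test whether the others all vanish, so its size is $\mathcal O(n)$. With $\delta$ as in §B.4, we also have $\log(1/\delta)=\mathcal O(n)$. The full-rank instance therefore has $\mathcal O(n)$ rows and columns.

By (B.6), $X^{(1)}$ is alternately above $0.9$ and below $0.1$ at $2^n+1$ successive times. Any partition into intervals on which $X^{(1)}$ is monotone thus has at least $2^n$ intervals.

On an open interval with constant sign vector and support $I$, the inclusion gives

$$\tilde H_{II}\dot X_I=-M_I^\top(M_IX_I-b)-\lambda\operatorname{sign}(X_I).$$

The matrix $\tilde H_{II}^{-1}M_I^\top M_I$ is similar to a symmetric matrix. Hence $\dot X^{(1)}$ is a linear combination of at most $d$ real exponentials. By Rolle's theorem and induction, it vanishes identically or has at most $d-1$ zeros. Each piece therefore splits into at most $d$ intervals of monotonicity, and there are at least $2^n/d$ pieces. □

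### B.6 Proof of Theorem 3

The Euclidean norm and the $H$-norm agree up to a factor $2^{\mathrm{poly}}$. For $t\ge1$, (A.1) and Lemma 1 place $X(t)$ within $2^{\mathrm{poly}}t^{-1/2}$ of a minimizer. The $H$-distance to that minimizer never increases. Thus $X$ converges, and

$$\|X(t)-X(\infty)\|_H\le2^{\mathrm{poly}}t^{-1/2}. \tag{B.7}$$

An implicit Euler step is a convex quadratic program, so it is computable in polynomial time (Kozlov et al., 1980). Since it is nonexpansive, rounding errors at most add up.

(a) By (B.7), we may replace $T=\infty$ by $2^{\mathrm{poly}}/\varepsilon^2$ at a cost of $\varepsilon/3$. Take $n\ge3T|\partial F|(0)/\varepsilon$ equal implicit Euler steps, rounding each to error $\varepsilon/(3n)$. By (A.2), the total error is at most $\varepsilon$. The iterates stay within $R+\varepsilon$ of a minimizer, so the current iterate and the counter occupy polynomial space.

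(b) If $\|M^\top b\|_\infty\le\lambda$, then $X\equiv0$. Otherwise every minimizer satisfies

$$\|M^\top Mx^*\|_\infty\ge\|M^\top b\|_\infty-\lambda\ge2^{-\mathrm{poly}},$$

so $R\ge2^{-\mathrm{poly}}$. We may therefore replace $T=\infty$ by $2^{\mathrm{poly}}/\varepsilon^2$ at a cost of $\varepsilon R/4$. By (A.2), we can choose $J$, polynomial in the input size and $\log(1/\varepsilon)$, with $\|X(2^{-J}T)\|_H\le\varepsilon R/4$.

Start from $0$ at time $2^{-J}T$. On each of the $J$ successive intervals $[t,2t]$, take $n=\lceil4J/\varepsilon\rceil$ equal implicit Euler steps. By (A.1) and (A.2), each interval adds error at most $(t/n)(R/t)=R/n$. Rounding to polynomially many bits adds at most $\varepsilon R/4$ in total. The final error is at most $\varepsilon R$. □

## C Proof of Theorem 4

### C.1 A Common Form of the Iterations

Put $h=1/\rho$, $w_0=0$ and $r_k=z_k-x_{k+1}$. For the three methods, let $c$ equal $1$, $\tau_L/\rho$ and $\tau_G/\rho$, respectively. Let $P=(c-1)I$ for the first two, and $P=(c-1)I-hM^\top M$ for the third. The parameter conditions give $0\preceq P\preceq(c-1)I$. The updates (3.1) and (3.2) read

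$$z_k=\operatorname{prox}_{hg}(w_k),\qquad u_k=w_k-z_k\in h\,\partial g(z_k),$$

$$h\nabla f(x_{k+1})+u_k=r_k+P(x_k-x_{k+1}),\qquad w_{k+1}=w_k-\alpha r_k. \tag{C.1}$$

This defines a map on states $(w,x)$. Each minimizer $x^*$ gives a fixed state $(x^*-h\nabla f(x^*),x^*)$.

Let bars denote differences between two runs. Monotonicity of $\nabla f$ and $\partial g$ gives

$$\langle\bar r_k+P(\bar x_k-\bar x_{k+1})-\bar u_k,\bar x_{k+1}\rangle+\langle\bar u_k,\bar z_k\rangle\ge0.$$

Since $\bar x_{k+1}+\bar u_k=\bar w_k-\bar r_k$, this is equivalent to

$$\langle\bar r_k,\bar w_k\rangle+\langle P(\bar x_k-\bar x_{k+1}),\bar x_{k+1}\rangle\ge\|\bar r_k\|^2.$$

In the seminorm $\|(w,x)\|_*^2=\|w\|^2+\alpha\|x\|_P^2$, we obtain the standard contraction inequality

$$\|(\bar w_{k+1},\bar x_{k+1})\|_*^2\le\|(\bar w_k,\bar x_k)\|_*^2-\alpha(2-\alpha)\|\bar r_k\|^2-\alpha\|\bar x_k-\bar x_{k+1}\|_P^2. \tag{C.2}$$

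Also $\|\bar z_k\|\le\|\bar w_k\|\le\|(\bar w_k,\bar x_k)\|_*$.

### C.2 Convergence and Membership in PSPACE

Sum (C.2) against a fixed state. For every $k\ge1$, some $j<k$ has

$$\|r_j\|+\|x_j-x_{j+1}\|_P\le2^{\mathrm{poly}}k^{-1/2}.$$

By (C.1), the subgradient $\nabla f(z_j)+\rho u_j\in\partial F(z_j)$ obeys a bound of the same form. So does $F(z_j)-F^*$, because (C.2) gives $\|z_j\|\le2^{\mathrm{poly}}$.

Lemma 1 now gives a minimizer $x^*$ within $2^{\mathrm{poly}}k^{-1/4}$ of $z_j$. It follows that $\|u_j+h\nabla f(x^*)\|\le2^{\mathrm{poly}}k^{-1/4}$. Since $w_{j+1}=z_j+u_j-\alpha r_j$ and $x_{j+1}=z_j-r_j$, state $j+1$ lies within $2^{\mathrm{poly}}k^{-1/4}$ of the fixed state of $x^*$. By (C.2),

$$\|z_i-x^*\|\le2^{\mathrm{poly}}k^{-1/4}\qquad(i\ge k).$$

Thus $z_i$ is Cauchy and converges to a minimizer. After $2^{\mathrm{poly}}$ iterations it is within $1/20$ of its limit.

Each iteration consists of a rational linear solve and soft thresholding. By (C.2), rounding errors at most add up in the seminorm. Polynomially many bits of precision therefore keep the accumulated error in $z_i$ below $1/20$. The states have norm at most $2^{\mathrm{poly}}$, by (C.2) and the equation for $x_{k+1}$ in (C.1). This decides the comparison in polynomial space.

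### C.3 Hardness

Take the program of a quantified Boolean formula and apply Proposition 1, with $\delta$ and $K$ to be chosen. Output $(\vartheta M,\vartheta b,\vartheta^2\lambda)$, where $\vartheta$ is a power of two with $\frac12\le\|\vartheta M\|\le1$.

The iteration on this instance coincides with the iteration on $(M,b,\lambda)$ with the same $c$ and $P$ and with

$$h=\vartheta^2/\rho\le1/(\rho K^2).$$

We analyze the latter. Since $L$ does not depend on $K$, we can make $h$ small while keeping $L$ fixed. The function $g$ is $L$-Lipschitz, so $\|u_k\|\le hL$.

(i) *One step.* Let $q_k=\nabla f(x_{k+1})$ for the first two methods, and $q_k=\nabla f(x_k)$ for the third. In each case,

$$hq_k+u_k=r_k+(c-1)(x_k-x_{k+1}).$$

For all $y$, convexity and $P\succeq0$ give

$$f(x_{k+1})-f(y)\le\langle q_k,x_{k+1}-y\rangle+\frac{c-1}{2h}\|x_{k+1}-x_k\|^2,$$

$$g(x_{k+1})-g(y)\le\langle u_k/h,x_{k+1}-y\rangle+2L\|r_k\|.$$

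Put $\kappa=c-1+1/\alpha$, $\theta=1/(\alpha\kappa)\in(0,1]$, $\tau=h/\kappa$, and

$$\mathcal E_k(y)=\theta\|w_k-y\|^2+(1-\theta)\|x_k-y\|^2.$$

Add the two inequalities and use $x_{k+1}=w_k-u_k-r_k$ and $w_{k+1}=w_k-\alpha r_k$. This yields

$$\mathcal E_{k+1}(y)\le\mathcal E_k(y)-2\tau\big(F(x_{k+1})-F(y)\big)+6\tau L\|r_k\|-\frac{2-\alpha}\kappa\|r_k\|^2. \tag{C.3}$$

(ii) *Following $Y$.* Put $Y_k=Y(k\tau)$, $D_k^2=\mathcal E_k(Y_k)$ and $m_k=\theta w_k+(1-\theta)x_k$. Then $\|m_k-Y_k\|\le D_k$, and

$$\nu_k:=\|m_{k+1}-x_{k+1}\|\le\|u_k+(1-\alpha)r_k\|\le hL+\|r_k\|.$$

For $t\in[k\tau,(k+1)\tau]\subset[0,N]$, we have $\|x_{k+1}-Y(t)\|\le\nu_k+D_{k+1}+\tau L$. Apply (B.2) at $x_{k+1}$, and use $4\delta\le1\le L$ and the Lipschitz bounds on $Y$ and $F\circ Y$:

$$\begin{aligned}D_{k+1}^2-\mathcal E_{k+1}(Y_k)&=-2\int_{k\tau}^{(k+1)\tau}\langle\dot Y,m_{k+1}-Y\rangle\,dt\\&\le2\tau\big[F(x_{k+1})-F(Y_k)+4\delta(1+D_{k+1})+2\tau L+2L\nu_k\big].\end{aligned}$$

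Add (C.3) with $y=Y_k$ and maximize over $\|r_k\|$. With $C=4+4\kappa+25\kappa/(2-\alpha)$, we get

$$D_{k+1}^2\le D_k^2+8\tau\delta(1+D_{k+1})+C\tau^2L^2.$$

Hence $D=\max_{k\tau\le N}D_k$ satisfies

$$D^2\le\delta^2+8N\delta(1+D)+CN\tau L^2. \tag{C.4}$$

(iii) *The limit.* Let $k_*=\lfloor N/\tau\rfloor$ and $x^*=Y(N)$. Then $\mathcal E_{k_*}(x^*)^{1/2}\le D+\tau L$. Since $x^*$ is a minimizer, $\|\nabla f(x^*)\|\le L$. Apply (C.2) against its fixed state and use $P\preceq(c-1)I$ to obtain

$$\|z_k-Y(N)\|\le\sqrt{\alpha\kappa}\,(D+\tau L)+hL\qquad(k\ge k_*).$$

By (C.4), the right side is at most $1/10$ once $N\delta$ and $N\tau L^2$ are below a positive constant depending only on $\alpha$ and $c$. Choose first $\delta$ and then $K$ to ensure this. Both have polynomial bit length.

The first two coordinates of $Y(N)$ are $(0,1)$ for a true formula and $(1,0)$ for a false one. The limit therefore satisfies the promise and decides the formula. □

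*Proof of Remark 2.* Use the same instances and scaling. For a step $h\le1/\|M\|^2$, Lemma 2.3 of Beck & Teboulle (2009) gives, for all $y$,

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2h\big(F(x_{k+1})-F(y)\big).$$

This is (C.3) with $w_k=x_k$, $r_k=0$ and $\tau=h$, so step (ii) applies with $\nu_k=0$. Taking $y=Y(N)$ shows that the distance to $Y(N)$ never increases, which replaces step (iii). □
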